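# Undecidability on open sets of data in the long-run opportunistic replacement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the basic opportunistic replacement model with constant costs, real lives and the long-run average cost criterion. For every effectively open set $O\subseteq(0,1)$ we construct an open set of instances, a cyclic maintenance plan, and a ratio $\xi$ of two linear forms in the lives. The plan is optimal when $\xi\notin O$, and is not optimal when $\xi$ is an irrational point of $O$. All lives and all costs vary independently in the open set.

Two consequences follow, each for a fixed but very large number of components. It is undecidable whether a given plan is optimal throughout a given rational box of data, even if the only alternative is that it is suboptimal almost everywhere in the box. There are also boxes in which every exact method built from arithmetic operations and comparisons runs forever on a random real instance, with probability as close to one as desired.

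# Introduction

Stopping a machine for maintenance is expensive, so it often pays to replace parts that still have some life left. The simplest model of this trade-off is due to Dickman, Epstein and Wilamowsky [DEW91]. Each component has a life limit and a price, and each maintenance occasion has a fixed cost. With a finite horizon and time-dependent costs the problem is NP-hard [AAP+12].

Our starting point is the treatment of long horizons by Önnheim [Önn10]. He solves the problem as a shortest path problem in a graph of remaining lives. For constant costs he shows that multiplying the horizon and all lives by an integer leaves this search unchanged. He also motivates his heuristics by the expectation that good schedules become periodic. These observations suggest that there is an underlying continuous-time problem that can be solved exactly, with an effort that does not depend on the precision of the data. One might at least hope for this after a small random perturbation has removed all arithmetic coincidences. We prove that, with sufficiently many components, even this hope fails.

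Some obstacles are known in related models. Cyclic schedules need not be optimal in generalized joint replenishment [AK05] or for heaps of pieces [BM02]. Comparing min-plus automata is undecidable [Kro94, ABK11]. The tropical joint spectral radius is not exactly computable, although it becomes so when all entries are finite and rational [DGM17]. Reachability in timed automata is undecidable when irrational constants are allowed [Mil00]. These undecidability proofs use exact relations among the data; for instance, a decrement must cancel an increment. In other settings, perturbation is known to restore decidability [AB01] or periodicity [Con16].

Our construction needs no exact relation among the data. We borrow complementary registers and a reset letter from [ABK11, DGM17], and the storage of a counter by an irrational rotation from [Mil00]. There are two new ingredients. First, all information is sent through the same physical constraints, equally often, so that the perturbations cancel identically. Second, such systems of constraints are realized using only life limits and one shared cost.

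Chapter 1 states the results. Chapter 2 builds a system of difference constraints that computes correctly on an open set of weights. Chapter 3 constructs a replacement instance whose optimal schedules are rigid, and Chapter 4 embeds the constraint system in its perturbations.

# Chapter 1. Basic replacement model

## 1.1 Schedules and plans

An instance consists of lives $T_i>0$ and costs $c_i>0$ for $i\in\mathcal N=\{1,\dots,N\}$, and an occasion cost $d>0$. It is thus a point of $\mathbb R^{2N+1}$.

A *schedule* consists of times $0=t_0\le t_1\le\cdots$ tending to infinity and nonempty sets $S_k\subseteq\mathcal N$, with $S_0=\mathcal N$. The components in $S_k$ are replaced at time $t_k$. Every component $i$ is replaced infinitely often, with consecutive replacements at most $T_i$ apart. We call two consecutive replacements a *jump*, and the jump is *tight* if its length is $T_i$. The cost rate is

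$$\limsup_{k\to\infty}\frac1{t_k}\sum_{l=1}^k\Big(d+\sum_{i\in S_l}c_i\Big),$$

and $\lambda^*$ is its infimum over all schedules. We regard periodic schedules as two-sided. Cutting one at any occasion gives a schedule with the same rate.

A *plan* is a periodic sequence of sets $S_1,S_2,\dots$. Its rate is the infimum of the rates of the schedules that follow it. It is *optimal* if this rate is $\lambda^*$.

If each datum changes by a factor between $(1+\epsilon)^{-1}$ and $1+\epsilon$, then rescaling time shows that $\lambda^*$ changes by a factor of at most $(1+\epsilon)^2$. Hence $\lambda^*$ is continuous.

## 1.2 Main results

A set $O\subseteq(0,1)$ is *effectively open* if it is the union of a computable sequence of open intervals with rational endpoints.

**Theorem 1.** *Let $O\subseteq(0,1)$ be effectively open. There are an integer $N$, a nonempty open rational polyhedron $U\subseteq\mathbb R^{2N+1}$ of instances, a plan $\mathcal W$, and a ratio $\xi$ of two rational linear forms in the lives with $\xi(U)=(0,1)$, such that the following hold on $U$.*

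1. *The rate $\lambda_0$ of $\mathcal W$ is a linear form in the costs divided by a linear form in the lives.*
2. *If $\xi\notin O$, then $\lambda^*=\lambda_0$.*
3. *If $\xi\in O\setminus\mathbb Q$, then $\lambda^*<\lambda_0$.*

The proof occupies Chapters 2 to 4. We first derive the consequences. Boxes are always full-dimensional.

**Corollary 2.** *There are a fixed $N$ and a fixed plan for which no algorithm, given a box of instances with rational corners, distinguishes between the following cases: the plan is optimal at every point of the box; the plan is suboptimal at almost every point of the box.*

*Proof.* Let $O$ be the union of the intervals $I_n=(\frac1{n+2},\frac1{n+1})$ over those $n$ for which the $n$th Turing machine halts. Given $n$, compute a rational box inside the nonempty open rational polyhedron $U\cap\xi^{-1}(I_n)$. The points with rational $\xi$ lie on countably many hyperplanes. By Theorem 1, the second case holds if the machine halts, and the first holds otherwise. □

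By continuity, it is equally undecidable whether the plan is optimal for all *rational* instances in the box.

By an *arithmetic method* we mean a deterministic program with real registers and finitely many real constants, whose steps on these registers are $+,-,\times,\div$ and comparisons. Rounding is available through loops, but is not a single step. The method is *exact* on a class of instances if it outputs $\lambda^*$ whenever it stops on one of them.

**Corollary 3.** *There is a fixed $N$ such that for every $\epsilon>0$ some rational box $B$ of instances has the following properties.*

1. *Every arithmetic method that is exact on $B$ stops on a uniformly random point of $B$ with probability at most $\epsilon$.*
2. *Fix an arithmetic method that is exact on integer instances, and a number $s$. The fraction of the integer instances in $kB$ that it solves within $s$ steps has limit superior at most $\epsilon$ as $k\to\infty$.*

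*Proof.* Cover the rationals in $(0,1)$ by a computable sequence of intervals of total length at most $1/2$, and let $O$ be their union. The map $\xi$ has nonvanishing gradient and is onto $(0,1)$. Hence $F=\{I\in U:\xi(I)\notin O\}$ has positive measure, while $\lambda^*<\lambda_0$ on a dense subset of $U$. By the Lebesgue density theorem, $F$ fills more than a fraction $1-\epsilon$ of some rational box $B\subseteq U$.

If $\lambda^*$ agrees with a rational function on an open set $G\subseteq U$, then $G\cap F$ is null. Otherwise that function would equal $\lambda_0$ on a set of positive measure, hence identically, contradicting the density just noted.

For part 1, there are countably many finite computation paths. The inputs following one of them form an open set together with a null set, and the output on them is one rational function. So the method stops on only a null subset of $F$.

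For part 2, only finitely many rational functions can occur in the first $s$ steps. Remove from $B$ its boundary and the zeros of the leading homogeneous parts of their nonzero numerators and denominators. The signs of these parts divide the remainder into finitely many open sets. On each such set $G$, the first $s$ steps on input $kI$ follow one fixed path for all large $k$, uniformly for $I$ in compact subsets.

Suppose that this path stops with output $R$. Choose integer points $kI_k$ with $I_k\to I\in G$. Then $R(kI_k)=\lambda^*(kI_k)=\lambda^*(I_k)\to\lambda^*(I)$. Thus $\lambda^*$ equals on $G$ the quotient of the leading parts of $R$, and $G\cap F$ is null. The sets on which the method does not stop therefore fill more than a fraction $1-\epsilon$ of $B$. Counting grid points in compact unions of boxes inside them proves the claim. □

# Chapter 2. Clause systems

Fix $O$. Throughout, $\alpha,\beta\in(0,1)$, $\eta=\alpha+\beta$ and $\xi=\alpha/\eta$.

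## 2.1 A counter machine

Consider finitely many *registers*. A *letter* is a finite set of weighted arcs between registers. A *run* is a sequence of letters $\sigma_k$ and real vectors $Y(k)$ such that $Y_b(k+1)\le Y_a(k)+w$ for every arc $a\to b$ of weight $w$ in $\sigma_k$. The *idle* letter has a loop of weight zero at every register, and no other arcs.

**Proposition 4.** *There are a finite set of letters, including the idle letter, with weights among the symbols $0,\pm\alpha,\pm\beta,\alpha+\beta$, and a register $s$, such that:*

1. *if $\xi\notin O$, every run satisfies $Y_s(k)\le Y_s(0)+2$;*
2. *if $\xi\in O\setminus\mathbb Q$, some finite run with entries in $[-4,4]$ ends at $Y(0)+\epsilon\mathbf 1$ with $\epsilon>0$.*

*Proof.* We use a counter machine [Min67]. Its counters start at zero and are decremented only just after being found nonzero. Its start and halt states differ. With each increment we choose a displacement $\Delta\in\{\alpha,-\beta\}$, and with each decrement a displacement $\Delta\in\{-\alpha,\beta\}$. If a counter has value $n$, the sum $X$ of its displacements satisfies $X\equiv n\alpha\pmod\eta$.

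One special counter is never decremented, and the state following its increment records which displacement was chosen. No other choice affects the state. The program repeatedly increments the special counter and tests that it is nonzero. Using other counters, it keeps track of the number $n$ of these increments and the number $m$ of choices $-\beta$ among them. It halts when $[m/n,(m+1)/n]$ lies in one of the first $n$ intervals defining $O$. For the special counter $X=n\alpha-m\eta$, so $0<X<\eta$ is equivalent to $m<n\xi<m+1$.

The registers are $s$, $o$, one register $e_p$ for each state $p$, and four registers $x,\bar x,z,\bar z$ for each counter. Unspecified weights below are zero.

For each transition $p\to p'$, with its displacement if it has one, there is a letter. It has the arc $e_p\to s$, arcs $o\to e_{p''}$ for all $p''\ne p'$, and a loop at every register other than the state registers. It is then modified according to its operation.

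- A displacement $\Delta$ gives the loops at $x,\bar x,z,\bar z$ the weights $\Delta,-\Delta,-\Delta,\Delta$.
- An increment also has the arc $o\to z$, and the arc $o\to\bar z$ of weight $\eta$.
- The answer "nonzero" has the arcs $x\to s$ and $\bar x\to s$.
- The answer "zero" has the arcs $z\to s$ and $\bar z\to s$.

Finally there is a *reset* letter. From each of $s$ and $e_{\rm halt}$, it has arcs of weight $\eta$ to $s$ and every $\bar x$, and arcs of weight zero to $o$, every $x$, and every $e_p$ with $p\ne{\rm start}$.

*Part 1.* Let $b_j=\min(Y_s,Y_{e_{\rm halt}})$ just before the $j$th reset. No other letter increases $Y_s$. Hence $b_1\le Y_s(0)$, and $Y_s\le b_j+\eta$ from the $j$th reset until the next. It suffices to show that $b_{j+1}>b_j$ implies $\xi\in O$.

Suppose that $b_{j+1}>b_j=0$, after adding a constant. Between the two resets, each register exceeds zero whenever it sends an arc to $s$, and $Y_{e_{\rm halt}}>0$ at the end. Every state register except that of the state last entered is at most zero. So the transitions form a path from start to halt.

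Measure $X$ from the $j$th reset. Induction gives

$$Y_x\le X,\qquad Y_{\bar x}\le\eta-X,\qquad Y_z\le X'-X,\qquad Y_{\bar z}\le\eta-(X'-X),$$

where $X'$ is the value of $X$ just after any increment of that counter made since the reset. The answer "nonzero" therefore implies $0<X<\eta$, so it is correct. The answer "zero" implies $0<X'-X<\eta$ for every $X'$, so the current counter value was never produced by an increment. A positive value would have been, so this answer is also correct. The path is thus a halting computation, and the last test of the special counter shows that $\xi\in O$.

*Part 2.* Choose all displacements so that $X\in[0,\eta)$. Then $m=\lfloor n\xi\rfloor$, and the program halts. Along this computation put $Y_o=0$ and

$$Y_x=X,\quad Y_{\bar x}=\eta-X,\quad Y_z=\min(\{\eta\}\cup\{X'\})-X,\quad Y_{\bar z}=\eta-\max(\{0\}\cup\{X'\})+X.$$

Give the current state register the value $\eta$ and the other state registers the value zero. Since $\xi$ is irrational, $X=0$ exactly when the counter is zero. So every value sent to $s$ by another register is positive. Let $\epsilon\in(0,\eta]$ be the least of them, and put $Y_s=\epsilon$ throughout. All arcs are respected, and a final reset may lead to $Y(0)+\epsilon\mathbf 1$. All entries lie in $[-2\eta,2\eta]$. □

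## 2.2 Making the perturbations cancel

Proposition 4 uses exact relations among the weights. We now remove them.

A *clause system* has a variable $y_s$ for each *node* $s$ in a set $V\subseteq\mathbb Q$. The set $V$ contains $\mathbb Z$, is invariant under integer translations, and is finite modulo $1$. There are finitely many *clauses*. Each is a disjunction of inequalities $y_v\le y_u+\omega$, in which all the tails $u$ precede all the heads $v$. A clause is imposed together with its integer translates. Each occurrence of an inequality has its own weight, shared only with its translates.

A solution on an interval satisfies all clauses whose nodes lie in that interval. A *selection* chooses one inequality from each translate of each clause. Given a constant $C$, a solution on $V$ is *regular of rate $\rho'$* if the values at consecutive nodes differ by at most $C$, and $y_{s+k}=y_s+k\rho'$ for some positive integer $k$ and all $s$.

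**Definition 5** (Tester)**.** A *tester* is a clause system with a bounded open rational polyhedron $\Omega$ of weight vectors, rational linear forms $\rho,\alpha,\beta$ in the weights, and a constant $C$. We require that $\alpha,\beta\in(0,1)$ on $\Omega$, that $\xi(\Omega)=(0,1)$, and that the following hold on $\Omega$.

(T1) If $\xi\notin O$, every solution on an interval satisfies, for all integers $t<t'$ in it,

$$y_{t'}-y_t\le\rho\,(t'-t)+C.\tag{2.1}$$

(T2) There is a periodic selection, independent of the weights, which has a regular solution of rate $\rho$ and all of whose solutions on intervals satisfy (2.1).

(T3) If $\xi\in O\setminus\mathbb Q$, some periodic selection has a regular solution of rate greater than $\rho$.

**Proposition 6.** *A tester exists.*

*Proof.* Number the registers of Proposition 4 by $1,\dots,\nu$, and the distinct weighted arcs of all its letters by $1,\dots,E$, where $E\ge2$. Put

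$$\Lambda=2\nu+5,\qquad \Theta=\nu+4+\Lambda\sum_{i=1}^E2^i.$$

We store register $a$ at stage $k$ in the variable $y_{k\Theta+a}$.

*Routing the arcs.* There are $E+3$ *types* of step. Three have length $1$, and weights $\omega_0$, $\omega_0+\alpha$ and $\omega_0+\beta$. For $1\le i\le E$, *hop $i$* has length $2^i\Lambda$ and weight $\omega_i$. These weights are independent parameters, subject only to $|\omega_i|<1$ for $0\le i\le E$ and $\alpha,\beta\in(0,1)$.

Let arc $i$ go from $a$ to $b$ with weight $w=\mu\alpha+\mu'\beta$, where $\mu,\mu'\in\{0,\pm1\}$. We route it from time $a$ to time $\Theta+b$ as follows. First take hop $i$. Then take $\nu+4+b-a$ unit steps, of which $\mu+1$ have weight $\omega_0+\alpha$, $\mu'+1$ have weight $\omega_0+\beta$, and the rest have weight $\omega_0$. Finally take the hops $i+1,\dots,E,1,\dots,i-1$. The total weight is

$$w+(b-a)\omega_0+\Theta\rho,\qquad\text{where}\quad\Theta\rho=\sum_{i=1}^E\omega_i+(\nu+4)\omega_0+\alpha+\beta.\tag{2.2}$$

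At an interior time $t$ of this route, the binary expansion of $\lfloor t/\Lambda\rfloor$ lists the hops already taken. They form a nonempty proper cyclic interval starting at $i$, which determines $i$. Different routes therefore have disjoint interiors, all contained in $(\nu,\Theta]$.

A *phase* is a pair $p=(\sigma,t)$, where $\sigma$ is a letter and $\nu<t\le\nu+\Theta$. Its *successor* is $(\sigma,t+1)$, except that for $t=\nu+\Theta$ every $(\sigma',\nu+1)$ is a successor. Let $J(p)$ be the set of types of the steps that end at $t$ on routes of arcs of $\sigma$.

Suppose that a sequence $y$ obeys the steps prescribed by a succession of phases. After a shift of time, (2.2) shows that

$$Y_a(k)=y_{k\Theta+a}-k\Theta\rho-a\omega_0\tag{2.3}$$

is a run. Conversely, a run gives such a sequence. Use (2.3) at the register times, accumulate the weights along the interiors of the routes in use, and give each remaining time the preceding value. Do this for the idle run $Y=0$, and for the run in part 2 of Proposition 4, repeated periodically with increase $\epsilon$. In both cases $|y_t-y_{t-1}|\le B-1$ for an integer $B$ depending only on $\nu$ and $E$.

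*Enforcing the phases.* For each phase $p$ and integer $t$, introduce a variable $f_{p,t}$ at a node in $(t-1,t)$. For a large integer $H$, impose these clauses:

- (a) $y_t\le y_{t-1}+B$.
- (b) $f_{p,t}\le y_{t-1}-2H$ for some $p$.
- (c) For each type, of length $n$ and weight $\omega$: either $y_t\le y_{t-n}+\omega$, or $f_{p,t}\le y_{t-1}-2H$ for some $p$ such that $J(p)$ does not contain that type.
- (d) For $p\ne p'$: either $y_{t+1}\le f_{p,t}+H$ or $y_{t+1}\le f_{p',t}+H$.
- (e) For $p'$ not a successor of $p$: either $y_{t+1}\le f_{p,t-1}+H$ or $y_{t+1}\le f_{p',t}+H$.

The weight of each type occurs exactly once. Let every occurrence of $B$, $H$ and $-2H$ vary independently by less than $1$. This defines the open set $\Omega$.

For (T1), call $p$ *active* at $t$ if $f_{p,t}\le y_{t-1}-2H+1$. By (b), some phase is active. Suppose that two are active at $t$, or that a phase active at $t$ is not a successor of one active at $t-1$. Then (d) or (e) gives $y_{t+1}\le\max(y_{t-1},y_{t-2})-H+2$. So one of the increments of $y$ ending at $t-1,t,t+1$ is at most $-(H-2)/3$. Call such an increment a *drop*.

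In a stretch without drops, away from its ends, the active phases are unique and succeed one another. By (c), the prescribed steps are obeyed. Apply part 1 of Proposition 4 to (2.3), and use (a) near the ends. It follows that $y_t-\rho t$ increases over the stretch by at most a constant $C'$ independent of $H$. Choose $H$ so large that each drop decreases $y_t-\rho t$ by at least $C'$. Then (2.1) holds.

For (T2) and (T3), use the two sequences constructed above. Put $f_{p,t}=y_{t-1}-2H-1$ for the current phase and $f_{p,t}=y_{t-1}$ for the others. In (b) select the current phase. In (c) select the step if it is prescribed, and the current phase otherwise. In (d) and (e) select a phase that is not current at its time; that inequality holds if $H>3B+1$. For the idle run this selection does not depend on the weights. Its solutions satisfy (2.1), by (a) and the loop at $s$. □

## 2.3 Reduction to triples

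A *triple* consists of nodes $u<v<w$ and the two clauses

$$y_w\le y_u+\gamma,\qquad\big(y_v\le y_u+\gamma'\ \text{ or }\ y_w\le y_v+\gamma''\big).\tag{2.4}$$

**Proposition 7.** *There is a tester consisting of triples, all with $w-u<1/4$, whose middle nodes are non-integers and distinct modulo $1$.*

*Proof.* Consider a clause of a tester, with inequalities $y_{v_i}\le y_{u_i}+\omega_i$ for $1\le i\le k$. Between its tails and its heads, in an interval shorter than $1/4$, insert new nodes $l_1<\dots<l_k<m_1<\dots<m_{k+1}$. Replace the clause by

$$y_{l_i}\le y_{u_i}+\omega_i',\qquad y_{v_i}\le y_{m_i}+\omega_i'',\qquad y_{m_1}\le y_{u_1}+H',\qquad y_{v_1}\le y_{m_{k+1}}-2H',$$

$$\big(y_{m_i}\le y_{l_i}+\omega_i'''\ \text{ or }\ y_{m_{i+1}}\le y_{m_i}+2\big),\qquad 1\le i\le k.$$

Here $|\omega_i'|,|\omega_i''|<1$, and $\omega_i'+\omega_i''+\omega_i'''$ plays the role of $\omega_i$. Each other weight varies by less than $1$, and $H'$ is large.

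If the first alternative holds for some $i$, the $i$th old inequality follows. Otherwise $y_{v_1}\le y_{u_1}-H'+3k+2$, which implies the first old inequality.

Conversely, suppose that a regular solution satisfies the selected inequality $i$. Select the first alternative for $i$ and the second for all other indices. Put $y_{l_j}=y_{u_j}+\omega_j'$ for all $j$, and $y_{m_i}=y_{l_i}+\omega_i'''$. Put $y_{m_j}=y_{u_1}+H'/2$ for $j<i$, and $y_{m_j}=y_{u_1}+3H'$ for $j>i$. For large $H'$ all selected inequalities hold.

Next subdivide each unconditional inequality by new nodes into pieces shorter than $1/4$. The weights of the pieces add up to the old weight, and all but one range over $(-1,1)$.

Finally, complete each two-way clause to a triple by an unconditional inequality. Complete each previous unconditional inequality to a triple by a two-way clause with a new middle node, which in regular solutions copies the value at the preceding node. Let the added weights range over unit intervals so high that the regular solutions satisfy all the added inequalities. Each step preserves Definition 5, with a larger $C$. □

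# Chapter 3. A rigid instance

## 3.1 A locking lemma

Let $P$ be a positive integer. Let $Z\supseteq\mathbb Z$ be a $P$-periodic set with at most $m$ non-integer points per period. Consider a component with life $r+\theta$, where $r>m$ is an integer and $0<\theta<1$. Suppose that $P\equiv g\pmod r$, with $1\le g<P$. Let the component be replaced at points $p_k\in Z$, $k\in\mathbb Z$, periodically with a period that is a multiple of $P$.

The *lead* at $p_k$ is $\lfloor p_k\rfloor-kr$. It increases by at most one in a jump, and only from a point with fractional part $\{p_k\}\ge1-\theta$. Call $p_k$ a *record* if the lead at $p_{k+1}$ exceeds all earlier leads. At a record,

$$\lfloor p_{k-1}\rfloor\le\lfloor p_k\rfloor-r,\qquad\lfloor p_{k+1}\rfloor=\lfloor p_k\rfloor+r+1,\qquad\{p_k\}\ge1-\theta.\tag{3.1}$$

If $p_{k-1}$ is an integer, it therefore equals $\lfloor p_k\rfloor-r$, and $\{p_k\}\le\theta$.

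A non-integer point $x\in Z\cap[0,P)$ is said to *occupy* the residue of $\lfloor x\rfloor$ modulo $r$. A *block* is a set of $g$ consecutive occupied residues.

**Lemma 8** (Locking Lemma)**.** *The component is replaced on average at least $(P-g)/r$ times per period $P$. If equality holds, there are records and there is a block. If moreover the block is unique, then every period contains, for each residue in the block, a record that is congruent modulo $P$ to a point occupying that residue.*

*Proof.* Assume that the average is at most $(P-g)/r$. The lead then gains on average at least $g$ per period. So for each integer $L$ there is a record $x_L$ from which the lead first passes from $L$ to $L+1$. Put $n_L=\lfloor x_L/P\rfloor$ and $\psi_L=L-gn_L$. The residue of $\psi_L$ is occupied by $x_L-n_LP$, and

$$\psi_{L+1}=\psi_L+1-g\,(n_{L+1}-n_L).$$

Thus $\psi$ rises in steps of at most one and avoids the unoccupied residues, which exist because $r>m$. It is therefore bounded above as $L\to\infty$. Hence the lead gains exactly $g$ per period on average, which proves the lower bound.

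In this case $\psi$ is periodic, so its range is an interval of integers. When $n_L$ increases by $s\ge1$, $\psi$ falls by $gs-1$, so the range has at least $gs$ elements. Hence there is a block. If it is unique, the range has exactly $g$ elements, $s$ is always $1$, and $\psi$ runs through the entire range in every period. □

## 3.2 The basic construction

Let $(u_a,v_a,w_a)$, $1\le a\le K$, be the triples of Proposition 7. Its construction gives $K\ge3$. Fix $h>0$ such that distinct nodes are more than $5h$ apart.

**Indices.** Choose distinct integers $g_a>10/h$ with $g_a\equiv3\pmod6$, and let $G$ be the largest. Choose distinct primes $q_a>100G$. Put $g_0=1$, $q_0=3$, $Q=\prod_{a=0}^Kq_a$ and $\varphi_a(j)=\{jg_a/q_a\}$.

For $a\ge1$, the values $\varphi_a(j)$ move around the circle in steps shorter than $1/100$, making more than ten turns in any index interval of length $hq_a$. So we can choose $j_a^*$ with

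$$\varphi_a(j_a^*)\in(0.65,0.70),\qquad\big|\tfrac12-j_a^*/q_a-v_a\big|<h.$$

Move the node $v_a$, with its translates, to $\frac12-j_a^*/q_a$. This preserves the order of the nodes and leaves them more than $3h$ apart. After all these moves, choose $j_a^-$ and $j_a^+$ with

$$\varphi_a(j_a^-)\in(0.75,0.80),\qquad (j_a^--j_a^*)/q_a\in(u_a,u_a+h),$$

$$\varphi_a(j_a^+)\in(0.20,0.25),\qquad (j_a^+-j_a^*)/q_a\in(w_a-h,w_a).$$

With $j_a^0=(q_a-1)/2$ we have $0<j_a^-<j_a^0<j_a^0+1<j_a^+<q_a$.

**Components.** The integers $P$ and $D_1,\dots,D_K$ are chosen below. The *heavy* components are a *clock* of life $1$ and, for $0\le a\le K$, a *carrier* of life $P/q_a$. Each *light* component has a life $r+\theta$ and a number $g$, given by the following table, where $1\le a,b\le K$.

| Component | $r$ | $g$ | $\theta$ |
|---|---|---|---|
| spoke $a$ | $D_a$ | $1$ | $2/5$ |
| pin $(a,b,j)$, with $b\ne a$ and $j=j_a^\pm$, or $b<a$ and $j=j_a^*$ | its own prime | $2$ | $0.95$ |
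| switch $a$ | its own prime | $g_a$ | $\frac12+\frac{g_a}{2q_a}$ |

There are two exceptions for each $a$. One pin $(a,b,j_a^-)$, called *entry $a$*, has $\theta=\varphi_a(j_a^-)$. One pin $(a,b,j_a^+)$, called *exit $a$*, has $\theta=1-\varphi_a(j_a^+)$.

**Arithmetic.** Put $M=10KG$. Call a number in $Q^{-1}\mathbb Z$ *small* if its absolute value is at most $M$. Choose the primes $r$ distinct and larger than $3^{K+1}MQ$. Small numbers have residues modulo each $r$, and two of them are congruent only if they are equal.

For each prime $r$ we prescribe $D=(D_1,\dots,D_K)$ modulo $r$. Write $\mathbf e_a$ for the unit vectors, and let $\varepsilon$ range over $\{0,\pm1\}^K$.

For a switch, require that $\varepsilon\cdot D$ is not congruent to a small number unless $\varepsilon=0$.

For the pin $(a,b,j)$, let $i\in[0,q_a)$ be congruent to $j-j_a^*$ modulo $q_a$. Require

$$D_a-D_b+i\,\frac{2-g_a}{q_a}+\Big\lfloor\varphi_a(j_a^*)+\frac{ig_a}{q_a}\Big\rfloor\equiv1\pmod r,\tag{3.2}$$

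and that $\varepsilon\cdot D$ is not congruent to a small number unless $\varepsilon\in\{0,\pm(\mathbf e_a-\mathbf e_b)\}$.

These choices are possible. Each forbidden congruence excludes a fraction $1/r$ of the candidates, and there are at most $3^K(2MQ+1)<r$ of them. In particular, no $D_a$ is divisible by $r$.

By the Chinese remainder theorem, choose integers $D_a$ with these residues and with

$$D_a\equiv1\pmod Q,\qquad D_1>10(K+r)\ \text{ for all the primes }r,\qquad D_{a+1}>4D_a.$$

Finally choose $P$ with $P\equiv g_a\pmod{q_a}$ for all carriers and $P\equiv g\pmod r$ for all light components. Take $P$ very large compared with all numbers chosen so far. We call the resulting lives the *nominal lives* $T_i^0$.

## 3.3 Model schedules

Each periodic selection of the tester defines a periodic *model schedule* for the nominal lives.

The clock is replaced at the integers, and carrier $0$ at $\frac13+\frac P3\mathbb Z$. For $a\ge1$, carrier $a$ is replaced at

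$$p_a(j)=D_a+\varphi_a(j_a^*)+(j-j_a^*)P/q_a,\qquad j\in\mathbb Z.$$

We have $\{p_a(j)\}=\varphi_a(j)$. Every carrier meets the integers once per period.

A light component moves along the integers in steps of $r$, except for $g$ *gains* per period. Each gain advances its residue by one. Since $P\equiv g\pmod r$, the pattern can repeat, with $(P-g)/r$ replacements per period on average.

Spoke $a$ gains along $-D_a\to\frac13\to p_a(j_a^*)\to2D_a+1$. All three jumps are shorter than $D_a+2/5$.

The other light components gain at a point $x$ along $\lfloor x\rfloor-r\to x\to\lfloor x\rfloor+r+1$. This is feasible when $1-\theta\le\{x\}\le\theta$.

In $[0,P)$, pin $(a,b,j)$ gains first at $p_b(j_b^*)$ and then at the translate of $p_a(j)$. By (3.2), their integer parts have consecutive residues. The only tight jumps of pins are those of entry $a$ into $p_a(j_a^-)$ and of exit $a$ out of $p_a(j_a^+)$, with their translates.

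For switch $a$, measure time from the integer $p_a(0)$. Since $r$ divides $(P-g_a)/q_a$, the point $p_a(j)$, $0<j<q_a$, has residue $\lfloor jg_a/q_a\rfloor$. A gain at residue $\ell\in\{0,\dots,g_a-1\}$ requires

$$\Big|\frac{jg_a}{q_a}-\ell-\frac12\Big|\le\frac{g_a}{2q_a}.\tag{3.3}$$

Such a $j$ always exists. Equality means $(2j\pm1)g_a=(2\ell+1)q_a$, which forces $2j\pm1=q_a$ and $\ell=(g_a-1)/2$. At this middle residue there are exactly two choices:

- $j=j_a^0$, with a tight jump out of $p_a(j_a^0)$;
- $j=j_a^0+1$, with a tight jump into $p_a(j_a^0+1)$.

In each period we make the first choice if the selection takes the first alternative in the corresponding translate of (2.4), and the second choice otherwise.

Since $P$ is large, the integer ends of the tight jumps of light components lie in the following intervals, with room to spare.

| Tight jump | Its integer end |
|---|---|
| entry $a$, into $p_a(j_a^-)$ | $(u_aP,(u_a+h)P)$ |
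| switch $a$, out of $p_a(j_a^0)$ | $((v_a-h)P,v_aP)$ |
| switch $a$, into $p_a(j_a^0+1)$ | $(v_aP,(v_a+h)P)$ |
| exit $a$, out of $p_a(j_a^+)$ | $((w_a-h)P,w_aP)$ |

We call these jumps, and their translates by multiples of $P$, the *links*.

## 3.4 Ground states

A *ground state* is a periodic schedule for the nominal lives that minimizes, in lexicographic order, the rate of heavy replacements, the rate of occasions, and the rate of light replacements.

**Proposition 9.** *The model schedules are ground states. Every ground state has the same rate of occasions, and the same replacement rate for each component, as the model schedules. After a translation and possibly a reversal of time, every ground state has the following structure.*

1. *All heavy jumps are tight, and the clock is replaced at the integers. The occasions are distinct, and each replaces a heavy component. Each carrier meets the integers once per period.*
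2. *For $a\ge1$, carrier $a$ is replaced at the points $p_a(j)$, up to an integer shift of size at most $2$.*
3. *Up to these shifts, every period contains the link of entry $a$, the link of exit $a$, and one of the two links of switch $a$.*

*Proof.* **Rates.** The heavy rate is minimal exactly when all heavy jumps are tight. The heavy components then use $K+2$ cosets in $\mathbb R/P\mathbb Z$, of subgroups with the pairwise coprime orders $P,q_0,\dots,q_K$. The incidence graph between cosets and points is a forest, since a cycle would give a vanishing sum of nonzero elements of different subgroups. So there are at least $P+\sum_a(q_a-1)$ occasions per period.

The model schedules attain this number, so a ground state has no further occasions. Place its clock at the integers. Lemma 8 applies with $m=\sum_aq_a$, and the model schedules attain all its lower bounds. Hence they are ground states, and every ground state has equality for every light component.

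**A spanning tree.** A record of spoke $a$ has fractional part at least $3/5>\theta$, so its predecessor is not an integer. By (3.1), there are thus two carrier points whose distance differs from $D_a$ by less than $1$. Call this pair *edge $a$*, and view it as an edge between carriers containing its ends.

A cycle of edges, including a loop, would put a number $\varepsilon\cdot D$ with $\varepsilon\ne0$ within $K$ of $(P/Q)\mathbb Z$. This is impossible, since $D_1\le|\varepsilon\cdot D|\le2D_K$ and $P$ is large. The $K$ edges therefore form a spanning tree on the $K+1$ carriers.

Let $x,x'\in[0,P)$ be carrier points, and follow the tree path from $x$ to $x'$. Let $\varepsilon_a=\pm1$ if it crosses edge $a$ forwards or backwards in time, and $\varepsilon_a=0$ otherwise. Let $i_c\in[0,q_c)$ be the number of steps, modulo $q_c$, that it makes along carrier $c$. Then, for an integer $n$ with $|n|\le K+2$,

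$$\Big|x'-x-\varepsilon\cdot D-\sum_ci_cP/q_c-nP\Big|<K.\tag{3.4}$$

By the growth of the $D_a$ and the size of $P$, this has three consequences. The carriers are pairwise disjoint. Distinct carrier points are more than $D_1/2$ apart. Edge $a$ is the only pair of carrier points, modulo $P$, whose distance is within $1$ of $D_a$.

Disjointness and the count of occasions show that each carrier meets the integers once per period. The spacing shows that the replacements just before and after a record of a pin or a switch are at integers.

**The pins.** Let $r$ be the prime of a pin or a switch, with its number $g$. Write $P/q_c=(P-g_c)/q_c+g_c/q_c$ in (3.4) and take integer parts. If $x$ and $x'$ occupy adjacent residues, we obtain

$$\varepsilon\cdot D+\Big(\sum_ci_c\frac{g-g_c}{q_c}+n'\Big)\equiv0\pmod r,\tag{3.5}$$

where $n'$ is an integer and the bracket is small.

For the pin $(a,b,j)$, Lemma 8 provides such a pair. If $\varepsilon=0$, the two points lie on one carrier $c$, with $i_c\ne0$, and the bracket vanishes. This is impossible, because $q_c$ does not divide $2-g_c$. So we may order the pair with $\varepsilon=\mathbf e_a-\mathbf e_b$. Subtract (3.2) from (3.5). Congruent small numbers are equal and the primes $q_c$ are distinct, so

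$$i_a\equiv j-j_a^*\pmod{q_a},\qquad i_c=0\quad(c\ne a).\tag{3.6}$$

Take $j=j_a^*$. Then any two edges share an endpoint modulo $P$, and it is the left end of both or the right end of both. Since the edges form no cycle, they all share one point. Reversing time if necessary, we may assume that it is their left end. Translating by an integer, we may assume that it lies in $(0,1)$.

Let $x_a$ be the right end of edge $a$, and let $\pi(a)$ be its carrier. The $\pi(a)$ are distinct. Take $j=j_a^-$ in (3.6). The path moves along carrier $a$, but it does not move along the central carrier. Hence $a\in\{\pi(a),\pi(b)\}$. Using two different values of $b$, we get $\pi(a)=a$.

It follows that for the pin $(a,b,j)$, the only points occupying adjacent residues are $x_b$ and $x_a+(j-j_a^*)P/q_a$, modulo $P$. By Lemma 8, both are records in every period.

**Fractional parts.** Write $\{x_a\}=\varphi_a(j_a^*)+\chi$. By the uniqueness of edge $a$, the records of spoke $a$ are congruent to $x_a$ modulo $P$. Hence $\{x_a\}\ge3/5$, so $-0.1<\chi<0.35$.

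The record of entry $a$ on carrier $a$ requires $\varphi_a(j_a^-)+\chi$ to lie, modulo $1$, in $[1-\varphi_a(j_a^-),\varphi_a(j_a^-)]$. The number lies in $(0.65,1.15)$ and the interval starts above $0.2$. Thus $\chi\le0$.

The record of exit $a$ on carrier $a$ requires $\varphi_a(j_a^+)+\chi\in(0.1,0.6)$ to be at least $\varphi_a(j_a^+)$. Thus $\chi=0$. This proves part 2, and part 3 for entries and exits.

**The switches.** For switch $a$, move the origin to the integer point of index $0$ on carrier $a$. In (3.5) we must have $\varepsilon=0$. The two points then lie on one carrier $c$, and $q_c$ divides $g_a-g_c$. This forces $c=a$; for $c=0$ we use that $3$ divides $g_a$.

So the unique block is $\{0,\dots,g_a-1\}$, and only points of carrier $a$ occupy it. By Lemma 8, each period has a record at the middle residue. This record satisfies (3.3), and hence gives one of the two links. □

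# Chapter 4. Perturbing the instance

## 4.1 The costs

We use the graph of remaining lives, as in [Önn10]; see also [BBC+15]. Fix a rational grid containing the nominal lives. A vertex is a vector of remaining lives on this grid, with coordinates in $[0,T_i^0]$. For each nonempty $S\subseteq\mathcal N$ there is an outgoing arc. It advances time by the least remaining life, possibly zero, and then replaces the components in $S$.

The graph is finite. A closed walk of positive duration is a periodic schedule. Every model schedule is such a walk, because each of its occasions is the deadline of a heavy component.

Give the heavy components cost $W^2$, the occasions cost $W$, and the light components cost $1$. For a large integer $W$, the simple cycles of minimum cost rate are exactly those that are ground states. Call their arcs *critical*.

A shortest path potential makes all reduced costs nonnegative, and zero on critical arcs. Thus every closed walk of critical arcs is a ground state. Every walk of critical arcs extends to such a closed walk, by returning along the cycles that contain its arcs.

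By Proposition 9, all ground states have the same cost $\Gamma$ per period $P$, where $\Gamma$ is a linear form in the costs. Let the costs range over a sufficiently small open rational box around the values above. Then the cost of each other simple cycle exceeds $\Gamma/P$ times its duration by a fixed positive amount.

Decompose a walk into simple cycles and a path. We find constants $\gamma_0>0$ and $C_0$ such that a walk of duration $t^0$ with $n$ noncritical arcs satisfies

$$\text{cost}\ \ge\ \frac\Gamma P\,t^0+\gamma_0n-C_0.\tag{4.1}$$

## 4.2 The lives

Normalize the life of the clock to $1$, and write the other lives as $T_i=T_i^0+\delta\tau_i$. Let $\tau_a,\tau_a^-,\tau_a^+,\tau_a^0$ belong to carrier $a$, entry $a$, exit $a$ and switch $a$. For $a\ge1$ put

$$\sigma_a^-=\tau_a^-+\Big(\frac{q_a}2-j_a^-\Big)\tau_a,\qquad\sigma_a^+=\tau_a^++\Big(j_a^+-\frac{q_a}2\Big)\tau_a,\qquad\sigma_a^0=\tau_a^0-\frac{\tau_a}2.$$

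Fix an integer $\kappa>C/h$, with $C$ from the tester. Assign weights to triple $a$ by

$$\begin{aligned}\gamma_a&=\sigma_a^-+\sigma_a^++\kappa(w_a-u_a),\\ \gamma_a'&=\sigma_a^-+\sigma_a^0+\kappa(v_a-u_a),\\ \gamma_a''&=\sigma_a^0+\sigma_a^++\kappa(w_a-v_a).\end{aligned}\tag{4.2}$$

For fixed $\tau_a$ this is an invertible affine change of $(\tau_a^-,\tau_a^+,\tau_a^0)$.

Let the weights (4.2) range over $\Omega$. Let $\tau_a\in(A,A+1)$ for every carrier, where $A$ is a large integer. Let all remaining $\tau_i$ range over $(-1,1)$. Then $\tau$ ranges over a bounded open rational polyhedron, and the $\sigma$'s are bounded independently of $A$. The rational number $\delta>0$ is chosen last, sufficiently small.

Let $U$ consist of these lives multiplied by a common factor in $(1/2,2)$, together with the costs of Section 4.1. It is an open rational polyhedron in $\mathbb R^{2N+1}$. The quantities $\rho,\alpha,\beta$ are affine in the normalized lives. After homogenization, $\xi$ is therefore a ratio of linear forms in the lives, and $\xi(U)=(0,1)$.

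By scaling, it suffices to treat normalized instances. For these, define

$$\lambda_0=\frac\Gamma{P+\delta(\rho-\kappa)}.$$

After homogenization, this has the form stated in Theorem 1.

## 4.3 From solutions to schedules

**Proposition 10.** *If a periodic selection has a regular solution of rate $\rho'$, then the plan of its model schedule can be followed with cost rate $\Gamma/(P+\delta(\rho'-\kappa))$.*

*Proof.* Let $y$ be the solution and put $x_s=y_s-\kappa s$. By the choice of $\kappa$, this decreases along the nodes. We move each occasion $t$ of the model schedule to $t+\delta x(t)$, with $x(t)$ defined as follows.

For consecutive nodes $s<s'$ and integers $t\in[(s-h)P,(s'-h)P)$, put $x(t)=x_s$. Then the clock is feasible. At a non-integer point of carrier $0$, use the offset of its preceding integer point. Then this carrier is feasible too.

Consider carrier $a\ge1$ in one period. For $0<j<q_a$ put

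$$x(p_a(j))=\zeta+(j-q_a/2)\tau_a.$$

The jumps between these points are feasible. By the table of links, the entry and exit links are feasible exactly when

$$\zeta\le x_{u_a}+\sigma_a^-,\qquad x_{w_a}\le\zeta+\sigma_a^+.$$

The first switch link requires $x_{v_a}\le\zeta+\sigma_a^0$, and the second requires $\zeta\le x_{v_a}+\sigma_a^0$.

Take $\zeta=x_{u_a}+\sigma_a^-$ if the first alternative is selected, and $\zeta=x_{w_a}-\sigma_a^+$ if the second is. By (2.4) and (4.2), all three required inequalities hold.

The first and last jumps of the carrier require

$$\zeta-q_a\tau_a/2\le x(p_a(0)),\qquad x(p_a(q_a))\le\zeta+q_a\tau_a/2.$$

Both offsets differ from $\zeta$ by an amount bounded independently of $A$. So these inequalities hold for large $A$.

Every other jump has positive slack in the model schedule. The offsets at occasions a bounded distance apart differ by a uniformly bounded amount. For small $\delta$, these jumps therefore remain feasible and the order of the occasions is preserved.

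The result is a periodic schedule. For a suitable $k$, it spends $k\Gamma$ in time $k(P+\delta(\rho'-\kappa))$. □

## 4.4 From schedules to solutions

Take a ground state in the position of Proposition 9. Suppose that an interval of it has the same sequence of replacement sets as a part of a schedule for the perturbed lives. If the occasion at nominal time $t$ actually occurs at $t+\delta x(t)$, then each nominally tight jump $t\to t'$ of a component $i$ gives

$$x(t')\le x(t)+\tau_i.\tag{4.3}$$

Here $\tau_i=0$ for the clock.

**Lemma 11.** *On this interval, $y_s=x(\lfloor sP\rfloor)+\kappa s$ solves the tester. In each triple it satisfies the alternative corresponding to the switch link used.*

*Proof.* From $\lfloor u_aP\rfloor$, follow the clock, the entry link, carrier $a$, the exit link, and the clock again to $\lfloor w_aP\rfloor$. The table of links shows that this path moves forwards in time. The sum of the $\tau_i$ along it is $\sigma_a^-+\sigma_a^+$. Summing (4.3) and using (4.2) gives the unconditional inequality in (2.4).

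If the first switch link is present, leave the carrier by that link instead and follow the clock to $\lfloor v_aP\rfloor$. The sum is $\sigma_a^-+\sigma_a^0$, which gives the first alternative. If the second link is present, start at $\lfloor v_aP\rfloor$ and join the carrier by that link. The sum is $\sigma_a^0+\sigma_a^+$, which gives the second. □

**Proposition 12.** *If $\xi\notin O$, every schedule has cost rate at least $\lambda_0$.*

*Proof.* Let $(t_k,S_k)$ be any schedule. Follow the sets $S_k$ in the nominal graph, starting with all components new. This gives nominal times $t_k^0$. Put

$$\tilde x_k=\frac{t_k-t_k^0}\delta-\frac{\rho-\kappa}P\,t_k^0,\qquad m_k=\max_{l\le k}\tilde x_l.$$

All bounds below are uniform in $\tau$, and independent of $\delta$ and of the schedule.

For each $k\ge1$ some component $i$ satisfies $t_k^0=t_l^0+T_i^0$, where $l$ is its last replacement before $k$. Feasibility gives $t_k\le t_l+T_i$. Thus $m_k-m_{k-1}$ is bounded.

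Now consider a maximal stretch of critical arcs. It is an interval of a ground state. Call its occasions at multiples of $P$, in the position of Proposition 9, the *reference occasions*. By Lemma 11 and (T1), $\tilde x$ increases by at most $C$ from any reference occasion to any later one. This conclusion also holds if Proposition 9 required a reversal of time, since reversal changes both the order of the occasions and the sign of $\tilde x$.

Apart from a bounded number at the beginning of the stretch, every occasion is reached from a reference occasion by a bounded number of tight jumps of the clock and one carrier. By (4.3), $m_k$ therefore increases by a bounded amount over the whole stretch.

If $n$ of the first $k$ arcs are noncritical, there are at most $n+1$ critical stretches among them. Hence $\tilde x_k\le C_1(n+1)$ for a constant $C_1$. Equivalently,

$$\lambda_0t_k\le\frac\Gamma P\,t_k^0+\lambda_0\delta C_1(n+1).$$

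Choose $\delta$ so small that $\lambda_0\delta C_1\le\gamma_0$ for all normalized instances under consideration. By (4.1), the first $k$ occasions cost at least $\lambda_0t_k-C_0-\gamma_0$. □

*Proof of Theorem 1.* Let $\mathcal W$ be the plan of the model schedule for the selection in (T2). By Proposition 10, it can be followed at rate $\lambda_0$. By Lemma 11, any schedule following it gives a solution of that selection, which satisfies (2.1). Its $n$th reference occasion therefore occurs no later than $n(P+\delta(\rho-\kappa))+O(1)$. So the rate of $\mathcal W$ is exactly $\lambda_0$, which is part 1.

Part 2 follows from part 1 and Proposition 12. Part 3 follows from (T3) and Proposition 10. □

# Chapter 5. Final remarks

The results concern exact optimization over an infinite horizon. A single rational instance can be solved by a minimum ratio cycle computation in the graph of Section 4.1. By the continuity estimate of Section 1.1, $\lambda^*$ can therefore be approximated to any accuracy. What is impossible in general is to decide whether a plan stays optimal within given tolerances, or to find the exact optimum of almost every real instance by a terminating arithmetic computation.

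The perturbations considered here change each life once. We make no claim about the stochastic model in which each newly installed part has its own random life.

Our number of components is very large and the set $U$ is very small. The main question left open is the least number of components for which Corollaries 2 and 3 hold.

# Bibliography

[AAP+12] T. ALMGREN, N. ANDRÉASSON, M. PATRIKSSON, A.-B. STRÖMBERG, A. WOJCIECHOWSKI AND M. ÖNNHEIM, *The opportunistic replacement problem: theoretical analyses and numerical tests*, Mathematical Methods of Operations Research, 76 (2012), pp. 289–319.

[AB01] E. ASARIN AND A. BOUAJJANI, *Perturbed Turing machines and hybrid systems*, Proceedings of LICS, 2001.

[ABK11] S. ALMAGOR, U. BOKER AND O. KUPFERMAN, *What's decidable about weighted automata?*, Proceedings of ATVA, 2011.

[AK05] D. ADELMAN AND D. KLABJAN, *Duality and existence of optimal policies in generalized joint replenishment*, Mathematics of Operations Research, 30 (2005), pp. 28–50.

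[BBC+15] M. BIENKOWSKI, J. BYRKA, M. CHROBAK, N. DOBBS, T. NOWICKI, M. SVIRIDENKO, G. ŚWIRSZCZ AND N. E. YOUNG, *Approximation algorithms for the joint replenishment problem with deadlines*, Journal of Scheduling, 18 (2015); arXiv:1212.3233.

[BM02] T. BOUSCH AND J. MAIRESSE, *Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture*, Journal of the American Mathematical Society, 15 (2002), pp. 77–111.

[Con16] G. CONTRERAS, *Ground states are generically a periodic orbit*, Inventiones Mathematicae, 205 (2016), pp. 383–412.

[DEW91] B. DICKMAN, S. EPSTEIN AND Y. WILAMOWSKY, *A mixed integer linear programming formulation for multi-component deterministic opportunistic replacement*, Journal of the Operational Research Society of India, 28 (1991), pp. 165–175.

[DGM17] L. DAVIAUD, P. GUILLON AND G. MERLET, *Comparison of max-plus automata and joint spectral radius of tropical matrices*, Proceedings of MFCS, 2017; arXiv:1612.02647.

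[Kro94] D. KROB, *The equality problem for rational series with multiplicities in the tropical semiring is undecidable*, International Journal of Algebra and Computation, 4 (1994), pp. 405–425.

[Mil00] J. S. MILLER, *Decidability and complexity results for timed automata and semi-linear hybrid automata*, Proceedings of HSCC, 2000.

[Min67] M. L. MINSKY, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[Önn10] M. ÖNNHEIM, *The facial structure of and efficient solution methods for the opportunistic replacement problem*, thesis, Göteborg, 2010.
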